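# An exponential lower bound for the feasible directions algorithm on complementarity problems with nonsymmetric M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible directions algorithm FDA-NCP of Herskovits and Mazorche deflects Newton's direction towards the interior of the feasible set. We show that this deflection can make the number of iterations exponential on linear complementarity problems with an M-matrix, which pivoting methods solve in $O(n)$ steps. For each choice of the parameters and each large $n$, we construct a problem with a triangular M-matrix and entries of $O(n)$ bits. Started on the central path, the algorithm needs more than $2^{n/8-10}$ iterations to divide the potential by $6n$. After the first step, the bound holds for all step lengths in $(0,1]$ that keep the points strictly feasible and do not increase the potential. A second example gives the same bound for damped Newton centering with a fixed target and bounded potential, from a well centered point. With the deflection set to zero, the algorithm has a polynomial iteration bound for every M-matrix. Our lower bounds do not cover symmetric matrices.

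**Keywords** Feasible direction algorithm · Interior point algorithm · Linear complementarity problems · M-matrices · Lower bounds

## 1 Introduction

We study the linear complementarity problem (LCP):

Find $x\in\mathbb R^n$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad \phi(x)\equiv x^tF(x)=0, \tag{1}$$

where $F(x)=Mx+F(0)$ and $M$ is an M-matrix. That is, its off-diagonal entries are nonpositive and its principal minors are positive.

Herskovits and Mazorche (2008) proposed the algorithm FDA-NCP, which keeps $x$ and $F(x)$ positive and reduces the potential $\phi$. They prove global and superlinear convergence when the Newton matrix is nonsingular on a whole level set of $\phi$. They also solve a membrane problem and a seepage problem, both with M-matrices, and report iteration counts that hardly grow with $n$. This raises the question of whether their results can be strengthened to a polynomial bound for M-matrices, possibly with a better line search or another formula for the deflection.

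Known results make this plausible. The method of Chandrasekaran (1970) solves (1) with at most $n$ pivots, and every simple principal pivoting rule needs only $O(n)$ (Foniok et al. 2009). For symmetric M-matrices, Vladu (2025) follows the central path in $O(n^{1/3})$ iterations per halving of the barrier parameter.

Without symmetry, the general bounds for interior point methods involve the handicap of the matrix, see Kojima et al. (1991) and Ma et al. (2026). The handicap of a triangular M-matrix can be exponential, as shown by Csizmadia's example in de Klerk and E.-Nagy (2011). This makes the upper bounds large, but it does not show that any method is slow.

Lower bounds for interior point methods are known mainly for linear programming. Todd and Ye (1996) obtain $\Omega(n^{1/3})$ iterations for long step methods. Allamigeon et al. (2018) obtain an exponential bound for path following, with coefficients of exponential length. Megiddo and Shub (1989) show that interior trajectories started near the boundary can imitate long pivoting sequences. Such sequences exist for complementarity problems (Murty 1978; Fathi 1979), but those examples have positive off-diagonal entries. We know of no earlier superpolynomial lower bound for an interior point method on M-matrices.

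We answer the question in the negative. Theorem 1 gives an exponential bound for each deflection that is a positive Lipschitz function of $\phi$ in the descent range. It starts with a unit step from a central point and then allows any descent step lengths in $(0,1]$. The problem is built for the given deflection rule. Theorem 2 treats a constant deflection, a well centered initial point and any damping that keeps $\phi\le2^n$. Theorem 3 shows that FDA-NCP with zero deflection is polynomial on all M-matrices. Thus the deflection is the cause of the exponential behavior.

Our construction folds a parabola repeatedly onto itself. Folding was used by Ben-Tal and Nemirovski (2001) to approximate the disc, and by Telgarsky (2016) and Yarotsky (2017) for neural networks. Their folds use coefficients of both signs, which an M-matrix does not allow. The new elements here are an order preserving fold and an argument that confines the iterates near the parabola for arbitrary step lengths.

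Section 2 fixes the notation and Section 3 explains the ideas. The fold is defined in Section 4 and the confinement is proved in Section 5. The lower bounds follow in Section 6 and the upper bound in Section 7. The last section gives our conclusions.

## 2 Preliminary concepts

We write $s=F(x)$, $v=x\bullet s$ for the componentwise product, $E=[1,\dots,1]^t$ and $y_+=\max\{y,0\}$. A point is *feasible* if $x,s\ge0$ and *interior* if $x,s>0$. An interior point is *central* if $v$ is a multiple of $E$.

**Definition 1** A **run** is a sequence of interior points $x^{k+1}=x^k+t^kd^k$, where $t^k\in(0,1]$ and

$$[\operatorname{diag}(s^k)+\operatorname{diag}(x^k)M]\,d^k=\rho^kE-v^k .$$

The number $\rho^k\ge0$ is the **deflection**.

Consecutive points of a run satisfy

$$s^k\bullet(x^{k+1}-x^k)+x^k\bullet(s^{k+1}-s^k)=t^k(\rho^kE-v^k). \tag{2}$$

Since $\nabla\phi(x^k)^td^k=n\rho^k-\phi(x^k)$, we have a descent direction when $\rho^k<\phi(x^k)/n$.

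**Definition 2** Given $\phi_0>0$, a **deflection rule** is a Lipschitz function $r:[0,\phi_0]\to\mathbb R$ such that $0<r(\phi)<\phi/n$ for $\phi>0$.

FDA-NCP takes $\rho^k=r(\phi(x^k))$ with $r(\phi)=\rho_0\phi^\beta/n$. Here $\beta\in(1,2]$, $\phi_0=\phi(x^0)$ and $0<\rho_0\phi_0^{\beta-1}<1$. Given $\nu,\eta\in(0,1)$, its step length is the largest $t\in\{1,\nu,\nu^2,\dots\}$ for which $x^k+td^k$ is interior and

$$\phi(x^k+td^k)<\phi(x^k)+t\eta\,\nabla\phi(x^k)^td^k. \tag{3}$$

The usual primal-dual direction corresponds to the rule $r(\phi)=\sigma\phi/n$ with $0<\sigma<1$.

The following facts are classical, see Cottle et al. (1992).

**Proposition 1** *If $M$ is an M-matrix, (1) has a unique solution $x^*$, and $x\ge x^*$ for every feasible $x$. For every nonnegative diagonal matrix $D$, the inverse of $M+D$ exists and has nonnegative entries.*

On a segment, $\delta$ denotes the increment of a quantity from the first point of the segment to the point considered.

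**Proposition 2** *Let $x^k,x^{k+1}$ be feasible and satisfy (2) with $t^k\in[0,1]$ and $\rho^k\ge0$. Let $\lambda\in[0,1]$ and $t=\lambda t^k$. At the point $x^k+\lambda(x^{k+1}-x^k)$,*

$$\delta v_i=t(\rho^k-v_i^k)+\delta x_i\,\delta s_i, \tag{4}$$

$$4v_i^k\,\delta x_i\,\delta s_i\le t^2(\rho^k-v_i^k)^2, \tag{5}$$

$$v_i\le v_i^k+t\rho^k+\lambda v_i^{k+1}. \tag{6}$$

*Proof* By (2), $s_i^k\delta x_i+x_i^k\delta s_i=t(\rho^k-v_i^k)$. This gives (4), and (5) follows from $4yy'\le(y+y')^2$. For $\lambda=1$, (4) gives $\delta x_i\delta s_i\le v_i^{k+1}$. Hence $\delta x_i\delta s_i\le\lambda^2v_i^{k+1}$ for every $\lambda$, and (6) follows. □

## 3 Basic ideas of the construction

This section is only a guide to the proofs.

Take $F_i=x_i-g_i$, where $g_i$ is an affine function of the preceding variables. If the product $v_i$ is very small, then $x_i$ is close to $(g_i)_+$. A straight step along which the products remain small therefore cannot carry $g_i$ from a clearly positive value to a clearly negative one. We want the functions $g_i$ to change sign exponentially often.

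For an M-matrix, the variables must enter each $g_i$ with nonnegative coefficients. Regard the first few variables as inputs and put $x_i=(g_i)_+$ for the others. Each $g_i$ is then a convex nondecreasing function of the inputs. It changes sign at most twice along a line, and at most once when all the inputs decrease. The inputs must therefore follow a curve, with one going up while another goes down.

The deflection supplies such a curve. Products below $\rho^k$ increase and products above $\rho^k$ decrease, and two suitable variables move along a parabola. We build functions $g_i$ that oscillate exponentially often along it.

The oscillations disappear away from the parabola, and straight tangent steps drift to its outer side. To prevent an escape, we tilt the directions very slightly inwards. The sign of one of the last functions $g_i$ tells the two sides apart, so no step can jump across. Close to the parabola, the steps are so short that the tilt dominates the drift.

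## 4 An order preserving fold

**Parameters.** Let $n\ge80$ and

$$j=\lfloor n/8\rfloor-9,\qquad m=4j+31,\qquad \gamma=2^{-2j-13},\qquad\omega=8^{-n}.$$

Then $2m+5\le n$, $\;2^j\ge2^{n/8-10}$ and $(2^j+2)\omega\le\gamma$.

**The functions $g_i$.** Let $p_0,q_0$ be affine functions of $x_1,x_2,x_3$, to be chosen in Section 6. Define

$$p_{l+1}=4(x_{2l+4}+x_{2l+5})-3,\qquad q_{l+1}=2(p_l+q_l)+1, \tag{7}$$

and put $g_{2l+4}=p_l$, $g_{2l+5}=q_l$, until $g_4,\dots,g_n$ are defined. Each $g_i$ depends only on $x_1,\dots,x_{i-1}$. If $p_0$ and $q_0$ are nondecreasing in each variable, so are all the $g_i$.

When $x_i=(g_i)_+$ for $i\geq4$, (7) is the iteration of the map

$$T(p,q)=\big(4(p_++q_+)-3,\;2(p+q)+1\big).$$

This map preserves the componentwise order and has Lipschitz constant 8 in the maximum norm. Let

$$S(z)=1-16\operatorname{dist}(z,\mathbb Z)^2,\qquad \Gamma(z)=\big(S(z),\,S(z+\tfrac12)\big).$$

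The function $S$ has its maximum $1$ at the integers and its minimum $-3$ on $\mathbb Z+\frac12$.

**Lemma 1** *Let $z,u\in\mathbb R$ and $(P_l,Q_l)=T^l\big(\Gamma(z)+(u,u)\big)$. Then*

$$S(2^lz)+4^lu\le P_l\le S(2^lz)+8^lu_+,\qquad Q_l\ge-3+4^lu .$$

*If $u\le0$, then also $Q_l\le1+2^lu$.*

*Proof* Let $y=\operatorname{dist}(z,\mathbb Z)$ and $(p,q)=\Gamma(z)=(1-16y^2,\,1-16(\frac12-y)^2)$. We have $pq\le0$, so $p_++q_+=\max\{p,q\}$. Moreover,

$$4\max\{p,q\}-3=1-16\big(2\min\{y,\tfrac12-y\}\big)^2=S(2z),$$

$$2(p+q)+1=1-16(\tfrac12-2y)^2=S(2z+\tfrac12).$$

Thus $T(\Gamma(z))=\Gamma(2z)$.

Since $(p+u)_++(q+u)_+\ge\max\{p,q\}+u$, we get

$$T(\Gamma(z)+(u,u))\ge\Gamma(2z)+(4u,4u).$$

The two lower bounds follow by induction, because $T$ preserves order. For the upper bound on $P_l$, increase $u$ to $u_+$ and use the Lipschitz constant.

Finally, let $u\le0$. Then $P_l\le S(2^lz)$, and so

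$$Q_{l+1}-S(2^{l+1}z+\tfrac12)\le2\big(Q_l-S(2^lz+\tfrac12)\big).$$

The last assertion follows by induction. □

## 5 Study of polygonal paths

Consider a polygonal path in $\mathbb R^n$ with at most $2^j$ segments. Let $\tau$ and $W\ge0$ be continuous functions on it, and put

$$z=\sqrt W-1,\qquad e=W-1-\tau .$$

The function $\tau$ measures progress, and $e$ measures the deviation from the parabola $(1+z)^2=1+\tau$. We make three assumptions, which are verified for our examples in Section 6.

**Assumption 1** Along the path, $\tau$ is nondecreasing and at most 1. At the initial point, $-\omega\le\tau\le0$ and $|e|\le\omega$.

**Assumption 2** At every point of the path and for all $i\ge4$,

$$x_i\ge0,\qquad x_i-g_i\ge0,\qquad x_i(x_i-g_i)\le\omega^2 .$$

At the points where $\tau\ge0$,

$$|p_0-(32z-16\tau+1)|\le\omega,\qquad |q_0-(48z-16\tau-3)|\le\omega .$$

**Assumption 3** On a segment whose first point has $e\le\gamma$,

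$$\delta e\ge-6\gamma\,\delta\tau-\omega. \tag{8}$$

On a segment whose first point has $|e|\le\gamma$,

$$\delta e\le-\gamma\,\delta\tau+\tfrac12(\delta\tau)^2. \tag{9}$$

Let $\bar e=4^{-m-1}$, so that $\omega<\bar e<\gamma$. Denote by $\mathcal P$ the part of the path up to the first point where $e=\bar e$, or the whole path if there is no such point.

**Lemma 2** *On $\mathcal P$ we have $e\ge-7\gamma$, and $e\ge-\gamma$ where $\tau\le0$. At the points of $\mathcal P$ where $\tau\ge0$, we have $z<\frac12$ and*

$$|p_l-P_l|\le\tfrac14,\qquad|q_l-Q_l|\le\tfrac14\qquad(0\le l\le m),$$

*where $P_l,Q_l$ are given by Lemma 1 with $u=16e$.*

*Proof* Adding (8) over the segments gives

$$e\ge-6\gamma\tau-(2^j+2)\omega ,$$

which proves the bounds on $e$.

Let $\tau\ge0$. Then $1-(2^j+2)\omega\le W\le2+\gamma$, so $-(2^j+2)\omega\le z<\frac12$. Since $u=16z^2+32z-16\tau$,

$$32z-16\tau+1=1-16z^2+u,\qquad 48z-16\tau-3=1-16(\tfrac12-z)^2+u .$$

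This pair equals $\Gamma(z)+(u,u)$ if $z\ge0$, and differs from it by at most $32|z|$ if $z<0$. Put $\varepsilon_l=\max\{|p_l-P_l|,|q_l-Q_l|\}$. By Assumption 2,

$$\varepsilon_0+2\omega\le3\omega+32(2^j+2)\omega\le2^n\omega.$$

For $i\ge4$ we have $0\le x_i-(g_i)_+=\min\{x_i,x_i-g_i\}\le\omega$. Hence (7) gives $\varepsilon_{l+1}\le8(\varepsilon_l+\omega)$. For $l\le m\le n/2$, it follows that

$$\varepsilon_l\le8^l(\varepsilon_0+2\omega)\le2^{-n/2}\le\tfrac14 . \qquad\square$$

**Lemma 3** *Let $I$ be a closed subinterval of one segment of $\mathcal P$, with $\tau\ge0$ on $I$.*

*(a) No $g_i$ with $i\ge4$ takes on $I$ both a value $\ge\frac12$ and a value $\le-\frac12$.*

*(b) If $l\le m$ and $-4^{-l-1}\le16e\le8^{-l}$ on $I$, then $\tau$ varies on $I$ by at most $\frac72\,2^{-l}$.*

*Proof* (a) At the midpoint of two such points we would have $x_i\ge\frac14$ and $x_i-g_i\ge\frac14$, contrary to Assumption 2.

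(b) Suppose that $z$ varies on $I$ by at least $2^{-l}$. Then $I$ contains a point with $2^lz\in\mathbb Z$ and a point with $2^lz\in\mathbb Z+\frac12$. By Lemma 1, $P_l\ge\frac34$ at the first and $P_l\le-2$ at the second. By Lemma 2, $p_l$ violates (a).

Thus $z$ varies by less than $2^{-l}$. Since $\sqrt W<\frac32$, the function $W$ varies by at most $3\cdot2^{-l}$. By hypothesis, $e$ varies by less than $\frac12\,2^{-l}$. The result follows from $\tau=W-1-e$. □

**Lemma 4** *Under Assumptions 1–3, $e<\gamma$ and $\tau\le\frac78$ on the whole path.*

*Proof* Let $l=2j+14$, so that $m=2l+3$ and $2\gamma=4\cdot2^{-l}$.

Suppose that $\mathcal P$ ends at a point $X$ with $e(X)=\bar e$. This point lies on a segment that begins at an earlier point $A$, with $e(A)<\bar e$. Let $I$ be the part of $[A,X]$ where $\tau\ge0$.

If $I$ is not empty, it contains $X$. There $u=4^{1-m}$, so $Q_m\ge1$ and $q_m\ge\frac34$. At a point of $I$ with $u\le-2^{1-m}$ we would have $Q_m\le-1$ and $q_m\le-\frac34$, which Lemma 3(a) excludes. Therefore

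$$-4^{-l-1}=-2^{1-m}<16e\le4^{1-m}\le8^{-l}\quad\text{on }I .$$

By Lemma 3(b) and Assumption 1, whether or not $I$ is empty,

$$0\le\tau(X)-\tau(A)\le\omega+\tfrac72\,2^{-l}\le2\gamma .$$

Also $|e(A)|\le\gamma$. This follows from the bounds on $I$ if $A\in I$, and from Lemma 2 otherwise. Now (9) gives $e(X)\le e(A)$, a contradiction.

Hence $\mathcal P$ is the whole path, and $-7\gamma\le e<\bar e$ on it. Since $112\gamma\le4^{-j-3}$ and $16\bar e\le8^{-j-2}$, Lemma 3(b) applies with the index $j+2$ to the part of each segment where $\tau\ge0$. On each such part, $\tau$ grows by at most $\frac78\,2^{-j}$. There are at most $2^j$ segments and $\tau\le0$ initially. □

## 6 Study of the number of iterations

### 6.1 A deflection that depends on the potential

Let $r$ be a deflection rule. Multiplying $F$ and the deflections by the same positive number does not change the directions, so we may assume $\phi_0=n$. Let $L$ be a Lipschitz constant of $r$, and put

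$$\sigma=r(n),\qquad b=\frac{1+\sigma}2,\qquad\bar\rho=r(b^2),\qquad B=2^n+L+\frac1{1-\sigma}+\frac1{\bar\rho}.$$

Then $\frac12<b<1$ and $0<\bar\rho<b^2/n$.

Let $\theta$ be a power of 2 between $\frac12B^{-C}$ and $B^{-C}$. In this subsection, $O(y)$ denotes a quantity of absolute value at most $B^{C'}y$, where $C'$ is an absolute constant that does not depend on $C$. Statements about numbers of bits have their usual meaning. Since $\gamma,\omega\ge B^{-3}$, all the requirements below that $\theta$ be small hold for one sufficiently large absolute constant $C$.

Choose an integer multiple $a$ of $\theta^2$ and an integer multiple $\kappa$ of $\theta$ such that

$$5\le\frac{b-a}{\theta^2}\le6,\qquad\Big|\kappa-\frac{2b\bar\rho}{(1-2\gamma)(b^2-\bar\rho)}\Big|\le\theta .$$

In particular, $\bar\rho\le\kappa\le1$. Define

$$\tau=\frac{\kappa(a-x_1)}{\theta},\qquad g_1=-\theta^3,\qquad g_2=\frac{x_1-a}{\theta^2},\qquad g_3=\frac{2a\theta}{1-a}\,x_2-\theta,$$

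$$p_0=32(x_3-1)-16\tau+1+x_2,\qquad q_0=48(x_3-1)-16\tau-3+x_2 .$$

With $g_4,\dots,g_n$ as in Section 4, the problem is

$$F_3=\theta(x_3-g_3),\qquad F_i=x_i-g_i\quad(i\ne3). \tag{10}$$

The variables $x_1$ and $x_3$ will trace the parabola. The variable $x_2$ serves only to reach it from a central point.

The matrix of (10) is lower triangular, with positive diagonal and nonpositive entries elsewhere, so it is an M-matrix. The data are rational numbers of $O(\log B)$ bits. All the $g_i$ are negative at $x=0$. Thus $F(0)>0$, and the solution $x^*=0$ is nondegenerate.

Let $x^0$ be the central point with $v^0=E$. Its components are found by solving one quadratic equation after another. We put $W=v_3/\theta=x_3(x_3-g_3)$.

**Lemma 5** *The point $x^1=x^0+d^0$, computed with the deflection $\sigma$, is interior. At this point,*

$$\phi=b^2+O(\theta),\qquad W=1+O(\theta),\qquad 4.5\le g_2\le6.5,\qquad -7\theta\le\tau<0 .$$

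*Proof* Since $s_i^0=1/x_i^0$, equation (2) reads

$$x_i^1/x_i^0+x_i^0s_i^1=2b. \tag{11}$$

For $i\ne3$, this gives $s_i^1=\big(2bx_i^0-g_i(x^1)\big)/\big(1+(x_i^0)^2\big)$. Hence

$$0<g_i(x^1)<x_i^0\quad\Longrightarrow\quad0<s_i^1<2/x_i^0\ \text{ and }\ x_i^1>0. \tag{12}$$

*Index 1.* We have $x_1^0=1+O(\theta^3)$, and (11) gives $x_1^1=b+O(\theta^3)$. The bounds on $g_2$ and on $\tau=-\kappa\theta g_2$ follow.

*Index 2.* We have $x_2^0=g_2(x^0)+1/x_2^0=(1-a)/\theta^2+O(\theta)$. By (12), $s_2^1$ is positive and $O(\theta^2)$. Thus $4.5\le x_2^1\le7$.

*Index 3.* We have $g_3(x^0)=2a/\theta+O(\theta)$, and so

$$x_3^0=g_3(x^0)+\frac1{\theta x_3^0}=\frac{2a}\theta+O(1).$$

Since $g_3(x^1)=O(\theta)$, equation (11) becomes $(2a+O(\theta))\,x_3^1=2b+O(\theta)$. Therefore $x_3^1=1+O(\theta)$ and $s_3^1=\theta(1+O(\theta))$. This gives the estimate of $W$.

*Indices $i\ge4$.* At $x^0$ we have $p_0,q_0\ge x_2^0-3\ge1/\theta$. By (7) and induction, $x_i^0>g_i(x^0)\ge1/\theta$. At $x^1$ we have $1\le p_0,q_0\le9$. Since $9^n<1/\theta$, induction with (7) and (12) gives, at $x^1$,

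$$1\le p_l,q_l\le9^{l+1},\qquad 0<s_i^1<2\theta .$$

Thus $x^1$ is interior, $v_1^1=b^2+O(\theta)$, and $v_i^1=O(\theta)$ for $i\ge2$. □

**Lemma 6** *Let $1\le K\le2^j$. Suppose that $x^1$ is followed by feasible points $x^2,\dots,x^K$ with $\phi(x^k)\le\phi(x^1)$. Suppose that (2) holds for $1\le k<K$, with $t^k\in[0,1]$ and $\rho^k=r(\phi(x^k))$. Then $\phi(x^K)>0.99\,\phi(x^1)$.*

*Proof* Join the points by segments, and stop the path at the first point where $\tau=1$, if there is one.

Each segment begins at a point $x^k$ with $\tau<1$, that is, with $x_1^k>a-\theta/\kappa$. On the other hand,

$$(x_1^k)^2\le v_1^k\le\phi(x^k)\le\phi(x^1)=b^2+O(\theta).$$

Consequently,

$$x_1^k=b+O(\theta),\qquad\rho^k=\bar\rho+O(\theta),\qquad v_i^k=O(\theta)\quad(i\ge2). \tag{13}$$

We verify the assumptions of Section 5, using the notation of Proposition 2.

*Assumption 1.* The first component of (2) gives

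$$\delta x_1=-t\,\frac{v_1^k-\rho^k}{2x_1^k+\theta^3}=-t\Big(\frac{b^2-\bar\rho}{2b}+O(\theta)\Big). \tag{14}$$

The last factor lies between $\frac15$ and 1. Thus $\tau$ is nondecreasing. The initial conditions follow from Lemma 5.

*Assumption 2.* Since $\delta\tau\le2$ on the path, (14) shows that $t=O(\theta)$ there. By (13) and (14), even if the path stops before $x^{k+1}$,

$$0\le v_i^{k+1}\le\phi(x^1)-(x_1^{k+1})^2=O(\theta+t^k)\qquad(i\ge2).$$

Since $\lambda t^k=t$, inequality (6) now gives $v_i=O(\theta)$ for $i\ge2$ at every point of the path. This proves the first part of the assumption.

It also gives $x_2=(g_2)_++O(\sqrt\theta)$. As $g_2$ is nonincreasing along the path, $x_2\le7$ and $g_3=O(\theta)$ throughout. Hence $x_3=\sqrt W+O(\theta)$. Where $\tau\ge0$ we have $g_2\le0$, and so $x_2=O(\sqrt\theta)$. The second part follows from the definition of $p_0$ and $q_0$.

*Assumption 3.* By (13), (14) and the choice of $\kappa$,

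$$\frac{t(\rho^k-v_3^k)}\theta=\chi\,\delta\tau,\qquad \chi=1-2\gamma+O(\theta)\in[1-3\gamma,\,1-\gamma].$$

By (4),

$$\delta e=-(1-\chi)\,\delta\tau+R,\qquad R=\delta x_3\,(\delta x_3-\delta g_3).$$

We have $R\ge-\frac14(\delta g_3)^2\ge-\omega$, which gives (8). If $|e(x^k)|\le\gamma$, then $W(x^k)\ge\frac12$, and (5) gives

$$R\le\frac{(\chi\,\delta\tau)^2}{4W(x^k)}\le\tfrac12(\delta\tau)^2 .$$

This proves (9).

By Lemma 4, $\tau\le\frac78$ on the path, so the path was not stopped and $\tau(x^K)<1$. Therefore $\phi(x^K)\ge(a-\theta/\kappa)^2=b^2+O(\theta)$. The result follows from Lemma 5. □

**Theorem 1** *Let $n\ge80$, $\phi_0>0$, and let $r$ be a deflection rule. There is an LCP with a triangular M-matrix and a nondegenerate solution, and a central point $x^0$ with $\phi(x^0)=\phi_0$, such that the following holds for $\rho^k=r(\phi(x^k))$.*

*(i) The unit step from $x^0$ gives an interior point $x^1$ with $\phi_0/(5n)<\phi(x^1)<\phi_0/n$.*

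*(ii) Every run from $x^1$ with $\phi(x^k)\le\phi(x^1)$ satisfies*

$$\phi(x^k)>0.99\,\phi(x^1)\qquad\text{for }1\le k\le2^{n/8-10}.$$

*(iii) If $r$ is the rule of FDA-NCP and $n\ge1/(1-\eta)$, then FDA-NCP started at $x^0$ has $\phi(x^k)>\phi_0/(6n)$ for all $k\le2^{n/8-10}$. For fixed parameters and a fixed rational $\phi_0$, the entries of $M$ and $F(0)$ are rational numbers of $O(n)$ bits.*

*Proof* Parts (i) and (ii) follow from Lemmas 5 and 6.

For (iii), the right side of (3) with $k=0$ and $t=1$ is at least $(1-\eta)\phi_0\ge\phi_0/n$. By (i), the unit step is accepted. The later steps reduce $\phi$, so (ii) applies.

After the normalization $\phi_0=n$, the rule of FDA-NCP is $r(\phi)=\sigma(\phi/n)^\beta$, where $\sigma\in(0,1)$ does not depend on $n$. Hence we can take $L=1$, and $\bar\rho\ge\sigma/(4n)^2$. Thus $\log B$ is at most a constant times $n$. □

The example can also be realized with a symmetric stiffness matrix whose equations are expressed in different units. For this version we make no claim about the size of the data.

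**Corollary 1** *Apart from triangularity and the bound on the number of bits, Theorem 1 also holds with a matrix $DA$, where $D$ is positive diagonal and $A$ is a symmetric positive definite M-matrix.*

*Proof* Let $M_\epsilon$ agree with $M$ on and below the diagonal, and put $(M_\epsilon)_{il}=\epsilon^{l-i}M_{li}$ for $i<l$. For small $\epsilon>0$ this is an M-matrix. Then $A=\operatorname{diag}(\epsilon,\dots,\epsilon^n)M_\epsilon$ is a symmetric M-matrix, and hence positive definite.

Put $F_\epsilon(x)=F(x)+(M_\epsilon-M)(x-x^0)$. The point $x^0$ remains central, and the result of the unit step tends to $x^1$ as $\epsilon\to0$. Thus (i) and $F_\epsilon(0)>0$ hold for small $\epsilon$.

Suppose that (ii) fails along a sequence $\epsilon\to0$. We may assume that it fails at the same index $K$. The points of these runs are bounded. Otherwise, dividing by their norms would give a nonzero $y\ge0$ with $y\bullet My=0$, which is impossible at the first nonzero component of $y$. A subsequence of the points and step lengths therefore converges. The limit satisfies the hypotheses of Lemma 6 and has $\phi(x^K)\le0.99\,\phi(x^1)$, a contradiction.

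Part (iii) follows as before. □

### 6.2 A constant deflection

In Theorem 1, the first step lands very close to the boundary. The next example shows that slow progress of the deflected direction does not depend on this. With a constant deflection $\rho$, a run is the damped Newton method for the centering equation $v=\rho E$.

**Theorem 2** *For every $n\ge80$ there is an LCP with a triangular M-matrix and rational data of $O(n)$ bits, and an interior point $x^0$ with*

$$5<v_1^0<6,\qquad v_3^0=1,\qquad v_i^0=3\quad(i\ne1,3),$$

*such that every run from $x^0$ with $\rho^k=3$ and $\phi(x^k)\le2^n$ satisfies $v_3^k<2$ for all $k\le2^{n/8-10}$.*

*Proof* Now let $\theta=2^{-8n}$, $\tau=5+4\gamma-x_1$, $W=(x_3)^2$, and

$$p_0=32(x_3-1)-16\tau+1,\qquad q_0=48(x_3-1)-16\tau-3,$$

$$F_1=1+\theta x_1,\qquad F_2=x_2,\qquad F_3=x_3,\qquad F_i=(x_i-g_i)/\theta\quad(i\ge4).$$

Take $x_1^0=5+4\gamma$ and $x_3^0=1$, and determine the other components successively from $v_i^0=3$. Then $\tau=e=0$ at $x^0$. Consider the path formed by the first $2^j$ steps, stopped if $\tau$ reaches 1.

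Let a segment begin at an iterate with values $\tau^k\in[0,1)$ and $e^k$. Then $4<x_1^k<6$, and the first component of (2) gives

$$\delta\tau=t\,(2+4\gamma-\tau^k+\zeta),\qquad\zeta=\frac{\theta x_1^k(6-x_1^k)}{1+2\theta x_1^k}\in[0,\gamma].$$

By induction, Assumption 1 holds.

By (6), $x_i(x_i-g_i)=\theta v_i\le2^{n+2}\theta\le\omega^2$ on the path, for $i\ge4$. Since $z=x_3-1$, Assumption 2 holds.

By (4), $\delta W=t(2-\tau^k-e^k)+(\delta x_3)^2$. Therefore

$$\delta e=-(1-\chi)\,\delta\tau+(\delta x_3)^2,\qquad1-\chi=\frac{4\gamma+\zeta+e^k}{2+4\gamma-\tau^k+\zeta}.$$

The denominator lies in $[1,3]$. If $e^k\le\gamma$, then $1-\chi\le6\gamma$, and (8) holds. If $|e^k|\le\gamma$, then $\gamma\le1-\chi\le6\gamma$ and $W(x^k)\ge\frac12$. In this case (5) gives $(\delta x_3)^2\le\frac12(\delta\tau)^2$, and (9) holds.

By Lemma 4, the path is not stopped, and $v_3=1+\tau+e<\frac{15}8+\gamma<2$ on it. □

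Theorem 2 covers, in particular, every step rule that keeps the products in a fixed interval such as $[\frac12,6]$.

## 7 Study of the algorithm without deflection

We return to an arbitrary M-matrix and an arbitrary interior point $x^0$. Let $H$ be the largest of the numbers

$$\ln\frac{x_i^0}{x_i^*}\quad\text{for }x_i^*>0,\qquad\qquad\ln\frac{M_{ii}x_i^0+F_i(0)}{s_i^0}\quad\text{for }x_i^*=0 .$$

For rational data and a rational $x^0$, Cramer's rule bounds $H$ by a polynomial in their length.

**Theorem 3** *Let $M$ be an M-matrix, and apply FDA-NCP with its own line search but with $\rho^k=0$. If $0<\varepsilon<1$ and $\phi(x^K)>\varepsilon\,\phi(x^0)$, then*

$$K\le\frac{2\ln(1/\varepsilon)}{\nu(1-\eta)}+\frac{3n}\nu\big(H+\ln(1/\varepsilon)\big).$$

*Proof* At an interior point $x$, put $D=\operatorname{diag}(s_i/x_i)$. The direction is $-h$, where $h=(M+D)^{-1}s>0$ by Proposition 1. Moreover,

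$$(M+D)(x-x^*)=2s-F(x^*)-Dx^*\le2s,$$

so $x-x^*\le2h$.

Let $t\in(0,1]$ and $\xi_i=th_i/x_i>0$. A step of length $t$ multiplies $x_i$ by $1-\xi_i$ and $s_i$ by $1-t+\xi_i>0$. The product of these factors is at most $(1-t/2)^2$. Hence (3) holds whenever $t<4(1-\eta)$. Each step also multiplies $\phi$ by at most $\exp(-t)$, so

$$\sum_{k<K}t^k<\ln(1/\varepsilon).$$

Call a step short if $t^k<\nu(1-\eta)/2$. The first term of the claimed bound counts the other steps. Before a short step, the trial length $t^k/\nu$ was rejected. The only possible reason is that some $x_i$ became nonpositive. Thus the accepted step has $\xi_i\ge\nu$, and we assign it to such an index $i$.

If $x_i^*>0$, then $x_i$ decreases at every step and remains at least $x_i^*$. Each assigned step multiplies it by at most $\exp(-\nu)$. There are at most $H/\nu$ of them.

If $x_i^*=0$, then $\xi_i\ge t/2$, so every step multiplies $s_i$ by at least $1-t/2\ge\exp(-t)$. An assigned step multiplies it by at least $1+\nu/2\ge\exp(\nu/3)$. On the other hand, $s_i^K\le M_{ii}x_i^0+F_i(0)$. Hence at most $3(H+\ln(1/\varepsilon))/\nu$ steps are assigned to $i$.

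Summing over $i$ gives the result. □

For the problem of Theorem 1(iii), we have $x^*=0$, and the numbers $x_i^0$, $1/s_i^0$ and $F_i(0)$ are at most $2^{O(n)}$. Thus $H=O(n)$. On the same problem and from the same point, dividing the potential by $6n$ takes $O(n^2)$ iterations without deflection and more than $2^{n/8-10}$ with it.

## 8 Conclusions

The convergence results for FDA-NCP cannot be strengthened to a polynomial iteration bound for M-matrices, even from a central point. Another deflection rule in the sense of Definition 2 does not remove the obstruction. From the point $x^1$, neither does another descent line search in $(0,1]$, including an exact one. Removing the deflection gives a polynomial bound on this class.

The example does not contradict the theorems of Herskovits and Mazorche (2008). Its Newton matrix is nonsingular at all interior points and near the solution. It is singular at boundary points where $x_i$ and $F_i(x)$ vanish together, and their assumptions exclude such points from the level set.

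Our matrices are nonsymmetric, or symmetric only after a scaling of the rows, so the lower bounds say nothing about the uniform meshes of their experiments. We have not treated searches along arcs, or deflections that depend on more than the potential. Whether the unmodified algorithm is polynomial for symmetric M-matrices is not decided here.
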